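\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cso}{c_p^{\mathrm{so}}}
\newcommand{\cuso}{c_p^{\mathrm{uso}}}

\title{The value of advance notice of unscheduled opportunities in condition-based maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitored component can be replaced preventively at scheduled opportunities and at Poisson unscheduled opportunities of rate $\lambda$, which are independent of its degradation. We ask how much is saved if the unscheduled opportunities are announced $w$ time units in advance. In the three-state model of K\'alosi, Kapodistria and Resing, nothing is saved. We then allow any degradation process that is monotone, in the sense that a component installed later never fails earlier. This includes stochastically monotone Markov chains with any number of states. Let $R$ be the ratio of the corrective cost to the unscheduled preventive cost. We prove that notice reduces the optimal cost by a factor of at most $\min\{2(1+\sqrt R),\,e^{\lambda w}+\lambda w+7\}$. Over all monotone processes, the first term is sharp up to a factor of four for unlimited notice, and the second is sharp up to $\lambda w+7$ for unbounded $R$. For equal preventive costs, we find the exact worst-case factor for a single replacement. We also show that a notice of $(\ln R)/\lambda$ then suffices to come within a constant factor of full foresight, and that it cannot be shortened by more than $O(1/\lambda)$.
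\end{abstract}

\section{Introduction}
Many assets can be maintained only when they are down for some other reason. Some of these opportunities follow a schedule, while others are caused by events elsewhere in the system. The latter are usually modelled by a Poisson process, see, e.g., \cite{DD,Zhu}. K\'alosi, Kapodistria and Resing \cite{KKR} derived the optimal condition-based maintenance policy for a three-state component with both types of opportunities, and \cite{DKR} extended it to imperfect repairs. The treatment of more than three states is proposed in \cite{KKR} as future work.

Apart from their price and their regularity, the two types of opportunities differ in what the planner knows: only the scheduled ones can be seen coming. This difference can be reduced, for instance by predicting the failures of other components or by sharing production plans. The policy of \cite{KKR} suggests that there is little to gain from doing so, since its control limit does not even depend on the rate of the unscheduled opportunities. We show that this is exactly right for three states (Theorem~\ref{thm:three}), and we determine how wrong it can be in general.

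Let $R$ be the ratio of the corrective cost to the unscheduled preventive cost, and let $w$ be the length of the notice. Our main result is that, over all monotone degradation processes, the largest factor by which notice reduces the optimal cost is of order
\[
\min\{\sqrt R,\ e^{\lambda w}\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on the number of states, the schedule or the price of a scheduled replacement. The square root is due to the Poisson assumption: for a renewal process of opportunities the factor can be of order $R$. For equal preventive costs we also find the exact factor for a single replacement (Theorem~\ref{thm:single}), and the notice needed to come within a constant factor of full foresight (Theorem~\ref{thm:notice}).

These results are prophet inequalities in the sense of \cite{KS}, or bounds on the gap of an information relaxation in the sense of \cite{BSS}. In the classical setting there is one stopping decision and the prophet sees everything. For cost minimisation there is then no universal constant, see, e.g., \cite{LM}, while for bounded independent variables the attainable values were described by Hill \cite{Hill}. Our prophet sees the future opportunities but not the future degradation, and acts repeatedly, each replacement changing the later risks. A related question for admission to a queue is studied in \cite{SSX}. We are not aware of earlier bounds of this kind for maintenance opportunities. Our proofs borrow three devices: rounding by a random shift as in \cite{LRSS}, matching scaled stopping probabilities as in \cite{Alaei}, and cost balancing as in \cite{LPRS}. The main new step bounds the failures of the rounded policy by splicing the past and the future of the Poisson process.

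Section~\ref{sec:model} sets up the model. The upper and lower bounds are derived in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the required notice in Section~\ref{sec:notice}. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Model formulation}\label{sec:model}
We consider a single component, which is new at time $0$. The information obtained by monitoring is a filtration $(\mathcal F_t)_{t\ge0}$. For $u\ge0$, let $\zeta(u)\in(u,\infty]$ be the epoch at which a component installed at time $u$ fails if it is left in place. We assume that $\{\zeta(u)\le t\}$ is $\mathcal F_t$-measurable, jointly with $u$. We also assume that the number of the epochs $\zeta(0),\zeta(\zeta(0)),\dots$ in a bounded interval has finite mean. The degradation is called \emph{monotone} if
\begin{equation}\label{eq:mono}
\zeta(u)\le\zeta(u')\qquad\text{whenever } u\le u'.
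\end{equation}
Neither the Markov property nor stationarity is required. The following standard models can be constructed so that \eqref{eq:mono} holds.
\begin{itemize}
\item \emph{A stochastically monotone Markov chain} on finitely many ordered states, with ``new'' the best state and ``failed'' the worst, absorbing state. Uniformise the chain, attach a uniform variable to each transition epoch, and move all components by the quantile transform of that variable. Their order is then preserved.
\item \emph{Cumulative wear}, such as a gamma process $W$, with $\zeta(u)=\inf\{t:W_t-W_u\ge L\}$.
\item \emph{An unmonitored lifetime with non-decreasing failure rate} $h$. Take a unit-rate Poisson process in the positive quadrant, and let $\zeta(u)$ be the first $t>u$ with a point $(t,v)$ such that $v\le h(t-u)$.
\end{itemize}
In these constructions the auxiliary variables can be simulated from the observed history of the installed components, so that seeing them amounts to randomisation.

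As in \cite{KKR}, scheduled opportunities (SOs) occur at $\tau,2\tau,\dots$, where we allow $\tau=\infty$. Unscheduled opportunities (USOs) form a Poisson process of rate $\lambda>0$, independent of $\mathcal F_\infty$. A replacement costs $\cso$ at an SO and $\cuso$ at a USO. A component that reaches its failure epoch is replaced at once. This costs $c_c$ and is counted as a \emph{failure}, unless the epoch happens to be an opportunity. We assume $0\le\cso\le\cuso<c_c$, and choose the unit of cost so that
\[
\cuso=1,\qquad c_c=R>1.
\]

A \emph{policy with notice} $w\in[0,\infty]$ decides at each opportunity whether to replace. At time $t$ it may use $\mathcal F_t$, the USOs up to time $t+w$, and independent randomisation. Let $C(T)$ be its expected cost in $(0,T]$, and let $g_w$ be the infimum of $\limsup_{T\to\infty}C(T)/T$ over these policies. Thus $g_0$ is the optimal long-run average cost in the usual sense, and $g_\infty\le g_w\le g_0$.

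The degradation, the USOs and the randomisation are defined on a product space. To condition on the degradation means to integrate over the other two factors. By \eqref{eq:mono}, the $k$-th failure under any policy occurs no earlier than the $k$-th of the epochs $\zeta(0),\zeta(\zeta(0)),\dots$, so all expected costs over bounded intervals are finite. We use the following observation throughout.

\begin{lemma}\label{lem:cover}
Under \eqref{eq:mono}, every policy makes a replacement in every bounded interval of the form $(u,\zeta(u)]$.
\end{lemma}
\begin{proof}
The component in place just after time $u$ was installed at some $u'\le u$. It is removed no later than $\zeta(u')\le\zeta(u)$.
\end{proof}

\section{Derivation of the upper bound}\label{sec:upper}

\subsection{Three states}
In \cite{KKR}, the component moves from the perfect state $2$ to the satisfactory state $1$ at rate $\mu_2$, and then fails at rate $\mu_1$. Write $\mu=\mu_1+\mu_2$ and $\bar c=\mu_1c_c/\mu$.

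\begin{theorem}\label{thm:three}
In the three-state model, $g_0=g_\infty$.
\end{theorem}
\begin{proof}
Condition on all opportunities, and let $c(v)$ be the preventive cost at the opportunity $v$. Define
\[
H(t)=\bar c-\max\Big\{0,\ \sup_{v>t}\,(\bar c-c(v))e^{-\mu(v-t)}\Big\}\in[0,\bar c],
\]
where $v$ ranges over the opportunities. Between opportunities $H'=\mu(H-\bar c)$, and at an opportunity $H(t-)=\min\{H(t),c(t)\}$. With $X_t$ the state at time $t$, consider
\[
(\text{cost in }(0,t])+H(t)\mathbf 1\{X_t=1\}-\mu_2\int_0^tH(v)\,dv .
\]
Between opportunities this process has zero drift in state $2$. The same holds in state $1$, because $H'+\mu_1(c_c-H)=\mu_2H$. At an opportunity the process cannot jump down. It does not jump at all if we replace exactly when the state is $1$ and $c(t)\le H(t)$. As $H$ is bounded, this rule attains $g_\infty$.

At an SO, the condition $c(t)\le H(t)$ reads $\cso\le\bar c$. At a USO with time $r$ remaining until the next SO, it reads
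\[
\bar c-\cuso\ge\max\{0,(\bar c-\cso)e^{-\mu r}\},
\]
since later USOs offer the same price at a later time. Neither condition involves future USOs, so the rule needs no notice.
\end{proof}

For $\cuso<\bar c$ the last condition is the control limit of \cite[Theorem~2]{KKR}. The proof shows that this limit is optimal for each realisation of the USOs separately, which explains why it does not depend on $\lambda$.

\subsection{General monotone degradation}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:mono}. For every policy with notice $w\in[0,\infty]$ there is a policy without notice whose expected cost in $(0,T]$ is, for every $T$, at most
\begin{equation}\label{eq:factor}
\min\big\{R,\ 2(1+\sqrt R),\ e^{\lambda w}+\lambda w+7\big\}
\end{equation}
times as large. In particular, $g_0$ is at most \eqref{eq:factor} times $g_w$.
\end{theorem}

\begin{proof}
Call the given policy the \emph{reference policy}. For the interval $(0,T]$, let $x$ be its expected number of replacements at SOs, $n$ its expected number of other replacements, failures included, and $y$ its expected number of failures. Its expected cost is
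\begin{equation}\label{eq:refcost}
\cso x+n+(R-1)y .
\end{equation}
We imitate it at $K$ times its average speed, where the integer $K\ge1$ is chosen later.

\medskip\noindent\emph{Step 1: the imitating policy.}
Let $m(t)$ be the expected number of replacements of the reference policy in $(0,t]$, given the degradation. The function $m$ is non-decreasing and right-continuous, with $m(0)=0$. By Fubini's theorem $m(t)$ is $\mathcal F_t$-measurable, because the reference policy does not see the future degradation. Draw $\theta$ uniformly from $(0,1)$, independently of everything else, and define the \emph{marks}
\[
t_j=\inf\{t:\ m(t)\ge(j-\theta)/K\},\qquad j\ge1 .
\]
Put $t_0=0$ and $\zeta_j=\zeta(t_{j-1})$, with $\zeta(\infty)=\infty$. The \emph{imitating policy} replaces at an opportunity $t$ if and only if there is a mark in $(u,t]$, where $u$ is the installation time of its current component. It needs no notice.

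By construction, the measure $dm$ gives mass at most $1/K$ to each open interval $(t_{j-1},t_j)$. If $\zeta_j$ is finite, Lemma~\ref{lem:cover} gives $m(\zeta_j)\ge m(t_{j-1})+1\ge(j+K-1-\theta)/K$. Hence
\begin{equation}\label{eq:reach}
\zeta_j\ge t_{j+K-1}\ge t_j .
\end{equation}

\medskip\noindent\emph{Step 2: its cost in terms of its failures.}
A component installed at $u\in[t_{j-1},t_j)$ is not removed before $t_j$, since $\zeta(u)\ge\zeta_j\ge t_j$. Charge its removal to the mark $t_j$. No mark is charged twice, and if $t_j$ is an SO the removal takes place at that SO. Averaged over $\theta$, the number of marks in any set is $K$ times its $dm$-measure. So in $(0,T]$ the expected number of marks is $Kx$ at SOs and $Kn$ elsewhere. If $F$ is the expected number of failures of the imitating policy in $(0,T]$, its expected cost is therefore at most
\begin{equation}\label{eq:imcost}
K\cso x+Kn+(R-1)F .
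\end{equation}
Moreover $F\le Kn$. Taking $K=1$ and comparing with \eqref{eq:refcost} gives the factor $R$.

\medskip\noindent\emph{Step 3: failures that the reference policy avoids.}
From now on, time $0$ counts as an opportunity, and a \emph{gap} is the open interval between two consecutive opportunities. Only failures up to time $T$ are counted. We write $\Pp_*$ for probability given the degradation and $\theta$. Under $\Pp_*$ the epochs $t_j$ and $\zeta_j$ are constants, and the USOs are still Poisson. For $j$ in $J=\{j\ge1:\zeta_j\le T\}$, define
\begin{align*}
A_j&=\{\text{there is no opportunity in }[t_j,\zeta_j]\},\\
B_j&=\{\text{there is an opportunity in }[t_{j-1},t_j)\},\\
D_j&=\{\text{the reference policy makes a replacement in }(t_{j-1},t_j)\},
\end{align*}
and $q_j=\Pp_*(A_j\cap B_j\cap D_j)$. By Step 1,
\begin{equation}\label{eq:small}
q_j\le\Pp_*(D_j)\le1/K .
\end{equation}
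We claim that
\begin{equation}\label{eq:F}
F\le2y+\E\sum_{j\in J}q_j .
\end{equation}
If the imitating policy has consecutive failures $f<f'$ in one gap, then $f'=\zeta(f)$, and the reference policy fails in $(f,f']$ by Lemma~\ref{lem:cover}. So a gap with $k\ge1$ reference failures contains at most $k+1\le2k$ failures of the imitating policy. A gap with no reference failure contains at most one.

Suppose that a gap of the latter kind does contain one, and let its left endpoint be $\ell\in[t_{j-1},t_j)$. After the decision at $\ell$, the imitating policy has a component installed at some $u\ge t_{j-1}$. Its failure epoch satisfies $t_j\le\zeta_j\le\zeta(u)\le T$, so $j\in J$ and $A_j\cap B_j$ occurs. The reference policy makes a replacement in $(t_{j-1},\zeta_j]$ but none in $(\ell,\zeta_j]$, so $D_j$ occurs as well. The gap contains $t_j$, so different gaps give different indices $j$. This proves \eqref{eq:F}.

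\medskip\noindent\emph{Step 4: the factor $2(1+\sqrt R)$.}
The bound \eqref{eq:small} concerns a single index. We show that almost the same bound holds for the sum over $K$ consecutive indices. For $k\ge1$ let
\[
J_k=\{j\in J:\ k-K<j\le k\},\qquad Q_k=\sum_{j\in J_k}q_j .
\]
By \eqref{eq:reach}, the point $z=t_k$ lies in $[t_j,\zeta_j]$ for every $j\in J_k$. So $Q_k=0$ unless $z\le T$ and $z$ is not an SO. In that remaining case put, for $j\in J_k$,
\begin{align*}
\alpha_j&=\Pp_*\big(\text{the last opportunity in $[0,z]$ lies in }[t_{j-1},t_j)\big),\\
\beta_j&=\Pp_*\big(\text{there is no opportunity in }(z,\zeta_j]\big).
\end{align*}
Then $\sum_j\alpha_j\le1$. The USOs before and after $z$ are independent, so $q_j\le\Pp_*(A_j\cap B_j)=\alpha_j\beta_j$.

Let $y_i$ be the $\Pp_*$-expected number of reference failures in gaps whose left endpoint lies in $[t_{i-1},t_i)$, so that $\E\sum_iy_i=y$. Take $i<j$ in $J_k$, and combine the past described by $\alpha_i$ with the future described by $\beta_j$. On this event, a gap that starts in $[t_{i-1},t_i)$ contains the whole interval $(t_{j-1},\zeta_j]$. By Lemma~\ref{lem:cover} the reference policy fails there, whatever notice it has. Hence $\alpha_i\beta_j\le y_i$, and
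\[
\sum_{\substack{i,j\in J_k\\ i<j}}q_iq_j\le\sum_{\substack{i,j\in J_k\\ i<j}}\alpha_i\alpha_j\beta_j\le\sum_{i\in J_k}y_i .
\]
Together with \eqref{eq:small}, this yields $Q_k^2\le Q_k/K+2\sum_{i\in J_k}y_i$. If $Q_k>1/K$ we divide by $Q_k$, and so in all cases
\[
Q_k\le\frac1K+2K\sum_{i\in J_k}y_i .
\]
Every $j\in J$ belongs to exactly $K$ of the sets $J_k$, and the expected number of $k$ with $Q_k>0$ is at most $Kn$. Summing over $k$, dividing by $K$ and using \eqref{eq:F}, we obtain
\[
F\le\frac nK+(2K+2)y .
\]
Thus \eqref{eq:imcost} is at most
\[
K\cso x+\Big(K+\frac{R-1}K\Big)n+(2K+2)(R-1)y .
\]
Take $K=\lfloor\sqrt R\rfloor$. Then $(K-\sqrt R)^2\le1$, which is equivalent to $K+(R-1)/K\le2\sqrt R$. Comparing with \eqref{eq:refcost} term by term gives the factor $2(1+\sqrt R)$.

\medskip\noindent\emph{Step 5: the factor $e^{\lambda w}+\lambda w+7$.}
Let $w<\infty$ and take $K=\lceil e^{\lambda w}+\lambda w+4\rceil$. Then $K\le6e^{\lambda w}$, so
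\begin{equation}\label{eq:K}
K-e^{\lambda w}-1\ge\lambda w+3\ge1+\ln K .
\end{equation}
Fix $j\in J$ with $\Pp_*(A_j)>0$. The event $D_j$ does not depend on the USOs after $t_j+w$. Conditioning it on $A_j$ is therefore the same as conditioning it on the absence of USOs in $[t_j,\min\{t_j+w,\zeta_j\}]$, an event of probability at least $e^{-\lambda w}$. By \eqref{eq:small},
\[
\Pp_*(D_j\mid A_j)\le e^{\lambda w}/K .
\]
Put $\delta=(\ln K)/\lambda$. Let $E_j$ be the event that $A_j$ occurs, $D_j$ does not, and there is an opportunity in $[t_j-\delta,t_j)$. Given $A_j$, the last requirement fails with probability at most $1/K$. By \eqref{eq:K},
\[
\Pp_*(E_j)\ge\frac{1+\ln K}{K}\,\Pp_*(A_j),\qquad\text{and so}\qquad
q_j\le\Pp_*(B_j)\Pp_*(A_j)\le\frac{K}{1+\ln K}\,\Pp_*(B_j)\Pp_*(E_j).
\]

On $E_j$, Lemma~\ref{lem:cover} shows that the reference policy fails in $[t_j,\zeta_j]$. When $E_j$ occurs, assign the weight $\Pp_*(B_j)$ to the gap that contains $t_j$. A gap with left endpoint $\ell$ receives weight only from marks in $(\ell,\ell+\delta]$. The first mark after $\ell$ contributes at most $1$. For each later mark in the gap, $[t_{j-1},t_j)$ lies inside the gap and so contains no SO, whence $\Pp_*(B_j)\le\lambda(t_j-t_{j-1})$. The gap thus receives weight at most $1+\lambda\delta=1+\ln K$, and it receives none unless it contains a reference failure. It follows that
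\[
\E\sum_{j\in J}\Pp_*(B_j)\Pp_*(E_j)\le(1+\ln K)y .
\]
By \eqref{eq:F} we get $F\le(K+2)y$. So \eqref{eq:imcost} is at most $K+2\le e^{\lambda w}+\lambda w+7$ times \eqref{eq:refcost}.
\end{proof}

\section{Derivation of the lower bound}\label{sec:lower}
Define
\begin{equation}\label{eq:Gamma}
\Gamma(R,w)=\max_{e^{-\lambda w}\le p\le1}\ \frac{1+(R-1)p}{1+(R-1)p^2}.
\end{equation}
The derivative of the quotient has the sign of $1-2p-(R-1)p^2$, so the maximum is attained at $p=\max\{e^{-\lambda w},1/(1+\sqrt R)\}$. We have
\[
\Gamma(R,\infty)=\frac{1+\sqrt R}2,\qquad
\lim_{R\to\infty}\Gamma(R,w)=e^{\lambda w},\qquad
\Gamma(R,w)\ge\tfrac12\min\{\sqrt R,e^{\lambda w}\},
\]
where the last inequality follows by taking $p=\max\{e^{-\lambda w},R^{-1/2}\}$. The next theorem therefore shows that \eqref{eq:factor} has the correct order for all $R$ and $w$.

\begin{theorem}\label{thm:lower}
Fix $R$, $\lambda$ and $w$, and let $\cso=\cuso$. The supremum of $g_0/g_w$ over all $\tau$ and all degradation processes satisfying \eqref{eq:mono} is at least $\Gamma(R,w)$.
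\end{theorem}
\begin{proof}
The case $w=0$ is trivial. Otherwise take $p\in(e^{-\lambda w},1)$ and put $d=\lambda^{-1}\ln(1/p)$. Choose $s>0$ and $\tau<\infty$ with $s+d<\min\{w,\tau\}$.

At each epoch $k\tau+s$, $k\ge1$, a shock occurs with probability $a$, independently of the others, and is observed at once. It harms only components installed before $k\tau$, and these fail $d$ time units later. That is, $\zeta(u)=k\tau+s+d$ for the first $k$ with $k\tau>u$ and a shock at $k\tau+s$. This process satisfies \eqref{eq:mono}. The window $I_k=[k\tau+s,k\tau+s+d]$ is free of USOs with probability $p$. We take $a=1/(1+(R-1)p)$.

Consider a policy without notice in the period $[k\tau,(k+1)\tau)$. If it makes a replacement in $[k\tau,k\tau+s)$, it pays at least $1$. Whether it does so is independent of the shock and of the USOs in $I_k$. If it does not, its conditional expected cost is therefore at least $a(1-p+Rp)=1$. Hence $g_0\ge1/\tau$.

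With notice $w$, the USOs in $I_k$ are known at time $k\tau$. If there is none, replace at $k\tau$. Otherwise replace at the first of them, and only if there has been a shock. This gives
\[
\tau g_w\le p+(1-p)a=\frac{1+(R-1)p^2}{1+(R-1)p}.
\]
The claim follows by continuity in $p$.
\end{proof}

\subsection{Special cases}
For a \emph{single replacement} the constant $\Gamma(R,w)$ is exact. This is the relevant case when a component must be carried to an overhaul at time $T$, and any successor is sure to last until then. No monotonicity is needed here.

\begin{theorem}\label{thm:single}
Let $\cso=\cuso$, fix $T$, and count only the cost of the first replacement, provided that it occurs in $(0,T]$. Let $\zeta=\zeta(0)$ be any positive stopping time of $(\mathcal F_t)$. Then the optimal expected cost without notice is at most $\Gamma(R,w)$ times the optimal expected cost with notice $w$. No smaller constant is valid for all $\zeta$, $\tau$ and $T$.
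\end{theorem}
\begin{proof}
Sharpness follows from the example of Theorem~\ref{thm:lower} with $T=\tau+s+d$. For the inequality, write $\Gamma=\Gamma(R,w)\ge1$, fix a reference policy with notice $w$, and condition on the degradation. Let $b(t)$ be the probability that its first replacement is made at an opportunity in $(0,t]$. Like $m(t)$ above, $b(t)$ is $\mathcal F_t$-measurable. Let $r(v,t)$ be the probability that $(v,t]$ contains no opportunity, and put
\[
S(t)=\sup_{0\le v\le t}\,(1-\Gamma b(v))^+\,r(v,t).
\]
Then $S(0)=1$ and $r(t,t')S(t)\le S(t')\le S(t)$ for $t\le t'$. Between SOs, $S$ is thus Lipschitz with $0\le-S'\le\lambda S$. Replace at a USO $t$ with probability $-S'(t)/(\lambda S(t))$, using the left derivative, which exists almost everywhere. Replace at an SO $t$ with probability $1-S(t)/S(t-)$. This policy needs no notice, and for $t\le\zeta$ it has used no opportunity in $(0,t]$ with probability $S(t)$.

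If $\zeta>T$, its expected cost is $1-S(T)\le\Gamma b(T)$, as required.

If $\zeta\le T$, the two expected costs are $1+(R-1)S(\zeta)$ and $1+(R-1)f$, where $f$ is the failure probability of the reference policy. Take $v\le\zeta$ with $r=r(v,\zeta)>0$. Then $p=\max\{r,e^{-\lambda w}\}$ is the probability of no opportunity in $(v,\min\{v+w,\zeta\}]$. If there is no opportunity in $(v,\zeta]$, the reference policy has either replaced by time $v$ or it fails. The first event does not depend on the USOs after $v+w$, so $r\le b(v)r/p+f$. Hence
\[
(1-\Gamma b(v))\,r\le r(1-\Gamma p)+\Gamma pf\le p(1-\Gamma p)^++\Gamma f .
\]
By \eqref{eq:Gamma}, $(R-1)p(1-\Gamma p)^+\le\Gamma-1$. Taking the supremum over $v$ gives
\[
1+(R-1)S(\zeta)\le\Gamma\,\big(1+(R-1)f\big).\qedhere
\]
\end{proof}

The quotient in \eqref{eq:Gamma} also arises from Hill's inequality \cite{Hill} for selecting one of several independent prices in $[1,R]$. In Theorem~\ref{thm:single}, the monitoring information may be arbitrarily dependent over time and the foresight is partial.

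In the case of \emph{time-homogeneous degradation without SOs}, notice can still be worth almost $\sqrt R$. So the large ratio is not caused by tying the shocks to the schedule. Let $\lambda=1$, $\tau=\infty$, $R\ge3$, $a=(R\ln R)^{-1/2}$ and $d=\ln(1/a)\le\ln R$. Observed shocks arrive as a Poisson process of rate $a$. The first shock that finds the component at age at least $d$ makes it defective, and it fails $d$ time units later. This is a delay time model that satisfies \eqref{eq:mono}. We claim that
\begin{equation}\label{eq:homog}
\frac{g_0}{g_w}\ge\frac16\sqrt{\frac R{\ln R}}\qquad\text{for }w\ge d .
\end{equation}
Call a component exposed if its age is at least $d$ and it is not defective. Each component is unexposed for at most $2d$ time units, and its removal costs at least $1$. Without notice, each shock during exposure leads to a failure with probability at least $e^{-d}=a$. So exposure adds expected cost at rate at least $(R-1)a^2$, and
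\[
g_0\ge\min\{1/(2d),\,(R-1)a^2\}\ge1/(2\ln R).
\]
With notice, replace at a USO if the component is defective or if the next gap is longer than $d$. These replacements have rate at most $2a$. A shock at time $v$ can then cause a failure only if $(v-d,v+d)$ contains no USO. Hence $g_w\le2a+Ra^3\le3a$, and \eqref{eq:homog} follows.

In the case of \emph{USOs that form a renewal process}, the square-root bound is false. Let $\tau=\infty$ and $\zeta(u)=u+1$. Let the gaps be independent, of length $1$ with probability $1/R$ and of length $\varepsilon$ otherwise, where $1/\varepsilon\ge2$ is an integer. A component that is kept at a USO fails if the next gap is long. Without notice, each USO therefore costs at least $1$ in expectation, whatever is decided. With notice $\varepsilon$, it suffices to replace at both ends of every long gap and after every $1/\varepsilon$ consecutive short gaps. This costs at most $2/R+\varepsilon$ per USO, so $g_0/g_\varepsilon\ge1/(2/R+\varepsilon)$, which tends to $R/2$. The factor $R$ of Theorem~\ref{thm:upper} remains valid here, since Steps 1 and 2 do not use the Poisson property.

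\section{Derivation of the required notice}\label{sec:notice}
We now compare a finite notice with full foresight. For equal preventive costs, the worst-case ratio $g_w/g_\infty$ stays bounded if and only if $\lambda w\ge\ln R-O(1)$.

\begin{theorem}\label{thm:notice}
Let $\cso=\cuso$ and $w<\infty$. Under \eqref{eq:mono},
\[
g_w\le\big(3+(R-1)e^{-\lambda w}\big)\,g_\infty .
\]
In particular, $g_w\le4g_\infty$ if $\lambda w\ge\ln R$. Conversely, if $\lambda w\le\ln R$, there are a period $\tau$ and a monotone degradation process for which $g_w/g_\infty\ge\frac12\sqrt{Re^{-\lambda w}}$.
\end{theorem}
\begin{proof}
At an opportunity $t$, let $t^+$ be the minimum of $t+w$ and the next opportunity. It is known at time $t$. For a component installed at $u<t$, let the \emph{risk} $\rho(t)$ be the conditional probability that $\zeta(u)<t^+$, given the information at time $t$. By independence, revealing later USOs does not change it. Our policy replaces as soon as the sum of the risks at the opportunities in $(u,t]$ reaches $1/(R-1)$.

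Fix a reference policy with full foresight and expected cost $C^*(\cdot)$. Let $\rho^*(t)$ be the conditional probability that it fails in $(t,t^+)$, computed after its decision at $t$. Let $N$ and $N^*$ be the numbers of replacements of the two policies in $(0,T]$.

Consider one of our components, installed at $u$ and removed at $u'\le T$. Suppose that the reference policy makes no replacement in $(u,u']$. Then $u'<\zeta(u)$ by Lemma~\ref{lem:cover}, so our sum of risks has reached $1/(R-1)$. Also $\rho^*\ge\rho$ at the opportunities in $(u,u']$, by \eqref{eq:mono}. The intervals $(u,u']$ are disjoint, so, summing over opportunities $t$,
\[
\E N\le\E N^*+(R-1)\,\E\sum_{0<t\le T}\rho^*(t)\le C^*(T+w).
\]
We divide our failures in $(0,T]$ into three kinds.

\emph{Case (i): the component met no opportunity in $(u,\zeta(u)]$.} The reference policy then fails in this interval. The expected number of these failures is at most $C^*(T)/R$.

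\emph{Case (ii): it was kept at an opportunity $t>u$ and failed before $t^+$.} For each component, the risks at the opportunities at which it is kept sum to less than $1/(R-1)$. The expected number of these failures is at most $(\E N+1)/(R-1)$.

\emph{Case (iii): all others.} Let $v$ be the first opportunity after $u$. Then $\zeta(u)-w\ge v$, and $(\zeta(u)-w,\zeta(u))$ contains no USO. Our policy never looks beyond the next opportunity. So, given the degradation, $u$ and $v$ are determined by the USOs up to $v$. By the strong Markov property of the Poisson process, each component fails in this way with probability at most $e^{-\lambda w}$. The expected number of these failures is at most $e^{-\lambda w}(\E N+1)$.

Our expected cost is $\E N$ plus $R-1$ times the expected number of failures. It is thus at most $(3+(R-1)e^{-\lambda w})(C^*(T+w)+1)$, which proves the upper bound.

For the converse, use the process from the proof of Theorem~\ref{thm:lower} with $a=p=(Re^{\lambda w})^{-1/2}$, any $s>0$ and a finite $\tau>s+d$. Now $d\ge w$. As before, $\tau g_\infty\le p+a=2p$. With probability $e^{-\lambda w}$, the first $w$ time units of $I_k$ contain no USO. On this event, a policy with notice $w$ either makes a replacement in $[k\tau,k\tau+s)$, or fails with conditional probability at least $ape^{\lambda w}=1/R$. Hence $\tau g_w\ge e^{-\lambda w}$, and the ratio is at least $e^{-\lambda w}/(2p)=\frac12\sqrt{Re^{-\lambda w}}$.
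\end{proof}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} lists $\Gamma(R,w)$, with the notice measured in mean times between USOs. The first row has the cost ratio $15000/10000$ of the example in \cite{KKR}. At that ratio, and for a single replacement at equal preventive costs, lack of notice adds at most about $11\%$ to the cost, whatever the degradation process. For expensive failures the picture is different. At $R=100$, a notice of two mean times between USOs can already reduce the cost fivefold.

\begin{table}[h]
\centering
\begin{tabular}{|r|ccccc|c|}
\hline
$R$ & $\lambda w=0.5$ & $\lambda w=1$ & $\lambda w=2$ & $\lambda w=3$ & $w=\infty$ & bound \eqref{eq:factor}, $w=\infty$\\
\hline
1.5 & 1.10 & 1.11 & 1.11 & 1.11 & 1.11 & 1.50\\
10 & 1.50 & 1.94 & 2.08 & 2.08 & 2.08 & 8.32\\
100 & 1.63 & 2.60 & 5.12 & 5.50 & 5.50 & 22.00\\
1000 & 1.65 & 2.71 & 7.06 & 14.60 & 16.31 & 65.25\\
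\hline
\end{tabular}
\caption{The factor $\Gamma(R,w)$ and the general upper bound.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:concl}
Advance notice of Poisson opportunities has no value in the three-state model. Over all monotone degradation processes, its largest value is a factor of order $\min\{\sqrt R,e^{\lambda w}\}$. A three-state approximation can therefore hide a large benefit of predicting opportunities.

Three questions remain open. For repeated replacements and full foresight, we have located the worst-case factor only between $(1+\sqrt R)/2$ and four times that value. For time-homogeneous degradation, our example \eqref{eq:homog} is smaller than the upper bound by a factor of order $\sqrt{\ln R}$. Finally, Theorem~\ref{thm:notice} assumes equal preventive costs, and its two bounds identify the critical notice but not the exact order of the loss below it.

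\begin{thebibliography}{99}
\bibitem{Alaei} S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing} 43 (2014), 930--972.
\bibitem{BSS} D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research} 58 (2010), 785--801.
\bibitem{DD} R. Dekker and M. C. Dijkstra. Opportunity-based age replacement: exponentially distributed times between opportunities. \emph{Naval Research Logistics} 39 (1992), 175--190.
\bibitem{DKR} C. Drent, S. Kapodistria and J. A. C. Resing. Condition-based maintenance policies under imperfect maintenance at scheduled and unscheduled opportunities. \emph{Queueing Systems} 93 (2019), 269--308. arXiv:1903.10235.
\bibitem{Hill} T. P. Hill. Prophet inequalities and order selection in optimal stopping problems. \emph{Proceedings of the American Mathematical Society} 88 (1983), 131--137.
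\bibitem{KKR} Sz. K\'alosi, S. Kapodistria and J. A. C. Resing. Condition-based maintenance at both scheduled and unscheduled opportunities. arXiv:1607.02299 (2016).
\bibitem{KS} U. Krengel and L. Sucheston. Semiamarts and finite values. \emph{Bulletin of the American Mathematical Society} 83 (1977), 745--747.
\bibitem{LPRS} R. Levi, M. P\'al, R. O. Roundy and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. \emph{Mathematics of Operations Research} 32 (2007), 284--302.
\bibitem{LRSS} R. Levi, R. O. Roundy, D. B. Shmoys and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. \emph{Management Science} 54 (2008), 763--776.
\bibitem{LM} V. Livanos and R. Mehta. Minimization is harder in the prophet world. \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms} (2024).
\bibitem{SSX} J. Spencer, M. Sudan and K. Xu. Queuing with future information. \emph{Annals of Applied Probability} 24 (2014), 2091--2142.
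\bibitem{Zhu} Q. Zhu, H. Peng, B. Timmermans and G. J. van Houtum. A condition-based maintenance model for a single component in a system with scheduled and unscheduled downs. \emph{International Journal of Production Economics} 193 (2017), 365--380.
\end{thebibliography}

\end{document}
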